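\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}
\begin{frontmatter}

\title{Markov Parameter Identification Bias via Polynomial Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the bias bound for the algorithm of Li and Mo, which infers all Markov parameters of a Linear Time-Invariant (LTI) system from the first $T$ of them. Their theorem is false as printed: a factor of $2$ is lost in a quoted exponent, and the case $T=1$ needs an exception. We give counterexamples, prove the corrected theorem, and show that the constant in its exponent is the best possible. The proof divides a monomial by one Chebyshev polynomial and observes that the quotient has nonnegative coefficients. It needs no Chebyshev expansion, random walk or concentration inequality.
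\end{abstract}

\end{frontmatter}

\section{Introduction}
The input-output behavior of a Linear Time-Invariant (LTI) system is determined by its Markov parameters $H_1,H_2,\dots$, of which an experiment reveals only finitely many. One way to obtain the others is to fit a state-space model, e.g., by the Ho-Kalman algorithm~\citep{oymak}. For real poles in a known interval $[-\rho,\rho]$, \cite{limo} instead estimate $H_k$ by a system-independent linear combination $\hat H_k$ of $H_1,\dots,H_T$. Their main result (Theorem~1 there) asserts that, for $k>T$,
\begin{equation}\label{eq:printed}
|H_k-\hat H_k|^2\le C_m^2\rho^{2k-2}\min\left(4e^{-\frac{2(T-1)^2}{k-1}},\frac14\right),
\end{equation}
where the constant $C_m$ is defined in Section~\ref{sec:formulation}.

The substance of such a bound is the approximation of $x^d$ on $[-1,1]$ by polynomials of degree less than $T$, for which Li and Mo rely on a citation. \cite{newman} show that the best error is within a constant factor of a binomial tail. \cite{sachdeva} write $x^d$ as the expectation of a Chebyshev polynomial indexed by a random walk, discard the large indices, and apply the Chernoff bound (Lemma~3.1 and Theorem~3.2 there). This is the simplest earlier proof known to us. \cite{saibaba} analyzes the same truncation through the binomial theorem and Hoeffding's inequality.

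Another line of work replaces the unknown poles by preselected ones. \cite{marsden25} use a Chebyshev polynomial in place of the characteristic polynomial for one-step prediction, and \cite{marsden26} treat complex spectra with Faber polynomials. Furthermore, \cite{lilu} study the bias caused by preselected poles in orthogonal basis function models.

However, \eqref{eq:printed} cannot be proved as it stands. The estimate of \cite{saibaba} is $2e^{-(T-1)^2/(2d)}$, whereas equation~(A.2) of \cite{limo} quotes it as $2e^{-(T-1)^2/d}$, and the resulting statement is false. We therefore prove the theorem with the correct exponent. Our approximant is the remainder of $x^d$ on division by the Chebyshev polynomial of degree $T$. The approximation bound itself is known, but to our knowledge this proof of it is new.

This paper makes two contributions:
\begin{itemize}
\item We prove the corrected bias bound from first principles. A single polynomial division takes the place of the expansion, its truncation and the tail inequality.
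\item We refute~\eqref{eq:printed} with explicit systems, which also show that the constant in the corrected exponent cannot be increased.
\end{itemize}

Section~\ref{sec:formulation} fixes the model. Section~\ref{sec:noisefree} recalls the algorithm and states our results, and Section~\ref{sec:noisy} notes their meaning for noisy data. Section~\ref{sec:numerical} works out a counterexample, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} contains the entire proof of the bias bound, and Appendix~\ref{app:sharp} treats its sharpness.

\section{Problem Formulation}\label{sec:formulation}
We keep the setting and notation of \cite{limo}. The system has a scalar input $u_t$, a scalar output $y_t$ and a state $x_t\in\mathbb R^n$, related by
\begin{equation}\label{eq:system}
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+w_t,\\
y_t&=Cx_t+v_t,
\end{aligned}
\end{equation}
where $w_t$ and $v_t$ are zero-mean noises.

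\begin{assumption}\label{ass:main}
For a known $\rho>0$, the matrix $A$ is diagonalizable over $\mathbb R$ with spectrum in $[-\rho,\rho]$.
\end{assumption}

As in their paper, we use the realization with $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, $B=[1\ \cdots\ 1]^\top$ and $C=[c_1\ \cdots\ c_n]$, in which eigenvalues may repeat. The Markov parameters and the modified system energy are
\begin{equation}\label{eq:markov}
H_k=CA^{k-1}B=\sum_{j=1}^nc_j\lambda_j^{k-1},\qquad C_m=\sum_{j=1}^n|c_j|.
\end{equation}
We write $\|f\|_{\infty,\rho}$ for the maximum of $|f|$ on $[-\rho,\rho]$.

\section{Identification in the noise-free case}\label{sec:noisefree}
Suppose that $H_1,\dots,H_T$ are given exactly, and let $k>T$. The algorithm of \cite{limo} takes its weights from the following problem.

\begin{problem}\label{prob:approx}
Find $\boldsymbol\alpha^*\in\mathbb R^T$ minimizing
\begin{equation}
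E(\boldsymbol\alpha)=\left\|\lambda^{k-1}-\sum_{t=0}^{T-1}\alpha_t\lambda^t\right\|_{\infty,\rho}.
\end{equation}
\end{problem}

It then returns
\begin{equation}\label{eq:estimate}
\hat H_k=\sum_{t=1}^T\alpha^*_{t-1}H_t.
\end{equation}

\subsection{Performance Analysis}
The corrected form of~\eqref{eq:printed} is as follows. It is proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:main}, for all $k>T\ge2$, the estimate~\eqref{eq:estimate} satisfies
\begin{equation}\label{eq:main}
|H_k-\hat H_k|^2\le C_m^2\rho^{2k-2}\min\left(4e^{-\frac{T^2}{k-1}},\frac14\right).
\end{equation}
For $T=1$, the first bound in the minimum holds for all $k>1$, and the second holds for odd $k>1$.
\end{thm}

Repairing the quotation in \cite{limo} gives~\eqref{eq:main} with $(T-1)^2$ in place of $T^2$. Thus Theorem~\ref{thm:main} contains the full bound that their argument supports.

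\begin{remark}
The idea of the proof fits in one line. Let $W$ be the Chebyshev polynomial of degree $T$, and divide: $x^d=Wq+r$. Since the zeros of $W$ are real and symmetric, $1/W(y)$ is a series in $1/y$ with nonnegative coefficients, and $q(y)$ is a partial sum of the series for $y^d/W(y)$. Hence, for $|x|\le1\le y$,
\[
|x^d-r(x)|\le|q(x)|\le q(y)\le y^d/W(y).
\]
The earlier proofs represent $x^d$ through the Chebyshev polynomials of degrees up to $d$, identify the coefficients with a probability distribution, and invoke a tail inequality. Here a single polynomial serves for every $d$, and only the signs of the coefficients matter.
\end{remark}

\begin{remark}
The ingredients are classical. The remainder $r$ is the interpolant of $x^d$ at the Chebyshev nodes. The coefficients of $1/W$ are known from random walks in a strip, see e.g.\ \cite{hackl}, although we do not use this interpretation. Tuning a free parameter with the help of $\cosh s\le e^{s^2/2}$ is borrowed from the usual proof of the Chernoff bound. The reduction to polynomial approximation and the approximant giving $1/4$ are those of \cite{limo}.
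\end{remark}

\begin{remark}
The proof has three further consequences.
\begin{itemize}
\item For $\rho<1$, the choice $y=1/\rho$ in~\eqref{eq:key}, together with~\eqref{eq:reduction}, gives $|H_k-\hat H_k|\le C_m/W(1/\rho)$ for every $k>T$. If $\cosh s=1/\rho$ with $s>0$, then $s^2\ge2\log(1/\rho)$, so
\begin{equation}
\sup_{k>T}|H_k-\hat H_k|^2\le4C_m^2e^{-2T\sqrt{2\log(1/\rho)}}.
\end{equation}
This replaces equation~(12) of \cite{limo}. Their conclusion that $T=\mathcal O\big(\log(2C_m/\delta)/\sqrt{\log(1/\rho)}\big)$ suffices for accuracy $\delta$ is unchanged.

\item The exponential bound can be met without solving Problem~\ref{prob:approx}. Since $x^dW(x)$ has remainder zero, the estimates built from the remainders simply continue $H_1,\dots,H_T$ by the linear recurrence with characteristic polynomial $W(\lambda/\rho)$.

\item If the poles lie in $[0,\rho]$ and Problem~\ref{prob:approx} is posed on that interval, then~\eqref{eq:printed} does hold as printed. Indeed, apply~\eqref{eq:gauss} with $(2d,2T)$ in place of $(d,T)$. The remainder is even, so it equals $\tilde r(x^2)$ with $\deg\tilde r<T$. For $u\in[0,1]$ we get $|u^d-\tilde r(u)|\le2e^{-T^2/d}$, and also $|u^d-\frac12|\le\frac12$.
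\end{itemize}
\end{remark}

\subsection{Necessity of the Correction}
The next result, proved in Appendix~\ref{app:sharp}, shows that both changes to~\eqref{eq:printed} are forced. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{thm}\label{thm:sharp}
Fix $\rho>0$, and consider systems satisfying Assumption~\ref{ass:main}.
\begin{itemize}
\item[(i)] The first bound in~\eqref{eq:printed} fails for some system when $T=6$ and $k=7$. The second fails for some system when $T=1$ and $k$ is even.
\item[(ii)] If $K$ and $c$ are constants such that
\[
|H_k-\hat H_k|^2\le KC_m^2\rho^{2k-2}e^{-c\frac{(T-1)^2}{k-1}}
\]
for all systems and all $k>T\ge2$, then $c\le1$.
\end{itemize}
\end{thm}

Part (ii) can also be deduced from the lower bound of \cite{newman}. Our proof uses the classical device of alternating weights on the extrema of a Chebyshev polynomial.

\section{Identification in the noisy scenario}\label{sec:noisy}
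Theorem~2 of \cite{limo} does not depend on~\eqref{eq:printed}, and we recall it with their argument. Let each $\tilde H_t$, $t\le T$, be the average of $N$ independent unbiased measurements of $H_t$ with variance $\Sigma$. Then, for fixed weights $\boldsymbol\alpha$,
\begin{equation}
\mathbb E\Big(H_k-\sum_{t=1}^T\alpha_{t-1}\tilde H_t\Big)^2\le C_m^2E(\boldsymbol\alpha)^2+\frac{\Sigma}{N}\|\boldsymbol\alpha\|_1^2.
\end{equation}
Indeed, the bias is at most $C_mE(\boldsymbol\alpha)$ in absolute value by~\eqref{eq:markov}, and the standard deviation is at most $\|\boldsymbol\alpha\|_1\sqrt{\Sigma/N}$ by the triangle inequality in $L^2$. For $\boldsymbol\alpha=\boldsymbol\alpha^*$, the limit of the mean squared error as $N\to\infty$ is the quantity bounded in Theorem~\ref{thm:main}.

\section{Numerical Results}\label{sec:numerical}
The failure of~\eqref{eq:printed} can be checked by hand. Take $T=6$ and
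\begin{equation}
\begin{aligned}
A&=\rho\,\mathrm{diag}\left(1,\tfrac{\sqrt3}{2},\tfrac12,0,-\tfrac12,-\tfrac{\sqrt3}{2},-1\right),\\
C&=\tfrac1{12}\begin{bmatrix}1&-2&2&-2&2&-2&1\end{bmatrix}.
\end{aligned}
\end{equation}
Then $C_m=1$ and $H_1=\dots=H_6=0$, so $\hat H_7=0$, whereas $H_7=\rho^6/32$.

This is the system of Appendix~\ref{app:sharp} with equal poles merged. Table~\ref{tab:values} evaluates the same family for three values of $T$. At $T=12$ and $k=13$, a pair used in the experiments of \cite{limo}, the squared error is about $34$ times the printed bound.

\begin{table}[ht]
\centering
\caption{Squared error and bounds for system~\eqref{eq:extremal} at $k=T+1$, divided by $\rho^{2T}$.}\label{tab:values}
\begin{tabular}{cccc}
\hline
$T$&Printed \eqref{eq:printed}&Exact, $4^{1-T}$&Corrected \eqref{eq:main}\\
\hline
$6$&$9.61\times10^{-4}$&$9.77\times10^{-4}$&$9.92\times10^{-3}$\\
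$12$&$6.98\times10^{-9}$&$2.38\times10^{-7}$&$2.46\times10^{-5}$\\
$20$&$8.40\times10^{-16}$&$3.64\times10^{-12}$&$8.24\times10^{-9}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
The bias bound for the algorithm of Li and Mo follows from the nonnegativity of the coefficients of one polynomial quotient. The constant in their exponent must be halved, and the halved constant is optimal. For stable systems, the number of Markov parameters needed for a given accuracy keeps the order that they state.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{pf}
Put $d=k-1$. For any polynomial $r$ of degree less than $T$, the coefficients of $\rho^dr(\lambda/\rho)$ are feasible in Problem~\ref{prob:approx}. Hence~\eqref{eq:markov} and the triangle inequality give
\begin{equation}\label{eq:reduction}
|H_k-\hat H_k|\le C_mE(\boldsymbol\alpha^*)\le C_m\rho^d\|x^d-r(x)\|_{\infty,1}.
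\end{equation}
It remains to choose $r$.

\begin{itemize}
\item The exponential bound
\end{itemize}
Let $W$ be the polynomial of degree $T$ with $W(\cos\theta)=\cos T\theta$. Then $|W|\le1$ on $[-1,1]$, and the $T$ zeros of $W$ lie in $(-1,1)$, symmetrically about $0$. Pair each positive zero $\xi$ with $-\xi$ and expand in geometric series. For $y\ge1$ this gives
\begin{equation}\label{eq:series}
\frac{y^d}{W(y)}=\frac{y^{d-T}}{2^{T-1}}\prod_{\xi>0}\frac1{1-\xi^2/y^2}=\sum_{j\le d-T}b_jy^j,\quad b_j\ge0.
\end{equation}
Now divide: $x^d=W(x)q(x)+r(x)$ with $\deg r<T$. Since $r(y)/W(y)\to0$ as $y\to\infty$, the quotient $q(y)$ consists of the terms of~\eqref{eq:series} with $j\ge0$. Therefore, for $|x|\le1\le y$,
\begin{equation}\label{eq:key}
|x^d-r(x)|\le|q(x)|\le q(y)\le\frac{y^d}{W(y)}.
\end{equation}
Take $y=\cosh s$ with $s=T/d$. Then $y\le e^{s^2/2}$ by comparing Taylor series, and $W(y)=\cosh Ts\ge e^{Ts}/2$. Thus
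\begin{equation}\label{eq:gauss}
\|x^d-r(x)\|_{\infty,1}\le2e^{ds^2/2-Ts}=2e^{-T^2/(2d)}.
\end{equation}

\begin{itemize}
\item The constant bound
\end{itemize}
Let $\varepsilon\in\{0,1\}$ be the parity of $d$, so that $\varepsilon<T$ whenever $T\ge2$ or $k$ is odd. Take $r(x)=x^\varepsilon/2$. On $[-1,1]$ we have $0\le x^{d-\varepsilon}\le1$, so
\begin{equation}\label{eq:half}
|x^d-r(x)|\le\left|x^{d-\varepsilon}-\tfrac12\right|\le\tfrac12.
\end{equation}
Substituting~\eqref{eq:gauss} and~\eqref{eq:half} into~\eqref{eq:reduction} and squaring proves the theorem.
\end{pf}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{pf}
Consider the system with $n=2T$ and
\begin{equation}\label{eq:extremal}
\lambda_j=\rho\cos\frac{j\pi}{T},\quad c_j=\frac{(-1)^j}{2T},\quad j=1,\dots,2T,
\end{equation}
for which $C_m=1$. For an integer $\nu$, the sum $\sum_jc_je^{\mathrm i\nu j\pi/T}$ equals $1$ if $\nu\equiv T\pmod{2T}$, and $0$ otherwise. Expanding $\cos^d\theta=2^{-d}(e^{\mathrm i\theta}+e^{-\mathrm i\theta})^d$ in~\eqref{eq:markov} therefore gives
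\begin{equation}\label{eq:moments}
H_{d+1}=\frac{\rho^d}{2^d}\sum_{\substack{0\le\ell\le d\\2\ell-d\equiv T\ (\mathrm{mod}\ 2T)}}\binom d\ell.
\end{equation}
The sum is empty for $d<T$. Hence $H_1=\dots=H_T=0$, and $\hat H_k=0$ for every $k>T$.

\begin{itemize}
\item Part (i)
\end{itemize}
For $d=T$, equation~\eqref{eq:moments} reads $H_{T+1}=2^{1-T}\rho^T$. With $T=6$, the first bound in~\eqref{eq:printed} would give $2^{-10}\le4e^{-25/3}$, i.e., $25/3\le12\log2$. This is false, since $12\log2<8.32$.

For $T=1$ and even $k$, every $\ell$ contributes to~\eqref{eq:moments} with $d=k-1$. Thus $H_k=\rho^{k-1}$, which violates the second bound.

\begin{itemize}
\item Part (ii)
\end{itemize}
The local de Moivre-Laplace theorem \citep[Chapter~VII]{feller} states that
\[
2^{-d}\binom{d}{(d+T)/2}\sim\sqrt{\frac{2}{\pi d}}\;e^{-T^2/(2d)}
\]
when $d\to\infty$, $T^3/d^2\to0$ and $d\equiv T\pmod2$. These conditions hold for $T=a^3$ and $d=a^5$, as the integer $a$ tends to infinity. Keeping only the terms $\ell=(d\pm T)/2$ in~\eqref{eq:moments}, we obtain
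\[
\rho^{-2d}|H_{d+1}-\hat H_{d+1}|^2\ge\left(\frac8\pi+o(1)\right)a^{-5}e^{-a}.
\]
Since $(T-1)^2/d=a+o(1)$, the hypothesis bounds the left side by $(K+o(1))e^{-ca}$. This forces $c\le1$.
\end{pf}

\end{document}
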